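# Optimism can procrastinate forever

Claude

*Autonomous unpublished manuscript*

## Abstract

The optimistic initial model algorithm (OIM) of Szita and Lőrincz revises its model after every step and acts greedily. We show that, if the model is solved exactly at each step, the greedy policy need not become near-optimal even when the actions do.

For every discount factor in (0,1) and every optimism parameter at least three times the reward bound, we construct a deterministic MDP with three states and sufficiently many actions. In it, OIM eventually takes only optimal actions, yet at a positive fraction of the steps its greedy policy has a fixed loss from the current state. Hence the polynomial-time guarantee for OIM cannot hold for its stationary greedy policy.

With large optimism, a suitably chosen discount factor and state-dependent action sets, the policy can earn an arbitrarily small fraction of the optimal value at *every* late step. The same holds for every additive bonus that decays as a power of the visit count. The examples need tuned rewards, and we prove that this is unavoidable for OIM in deterministic MDPs. In those MDPs, a polynomial bound returns if OIM updates only the current state.

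## 1 Introduction

An agent that learns a model makes a plan at every step, but carries out only its first action. It is tempting to assume that if the actions are good, then so are the plans.

We test this assumption on OIM (Szita & Lőrincz, 2008). Unlike R-max, OIM uses each observation at once and never stops revising its model. We show that this can make it procrastinate. The agent intends to take a bad action when it next reaches a certain state. On the way there it uses up the bonuses that made the action attractive, and it changes its mind. Later the intention returns, and the cycle never ends.

Section 2 reviews earlier work, Section 3 explains the construction, Section 4 states the results, and Section 5 summarizes them. The proofs are in the Appendix. We first fix the setting.

### 1.1 Markov decision processes

All our MDPs are finite and deterministic. Action $a$ in state $x$ leads to $f(x,a)$ and pays $r(x,a)\in[0,1]$. The discount factor is $\gamma\in(0,1)$, and $h=1/(1-\gamma)$. We write $V^\pi,Q^\pi$ for the values of a stationary policy and $V^*,Q^*$ for the optimal values.

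The *gap* of an action is $\Delta(x,a)=V^*(x)-Q^*(x,a)$, and an action is *optimal* if its gap is zero. Actions with the same state, successor and reward are *copies*.

### 1.2 The agents

Let $k_t(x,a)$ be the number of uses of $(x,a)$ before step $t$. For pairs that have been tried, the agent's values satisfy

$$
Q_t(x,a)=r(x,a)+\gamma V_t(f(x,a))+\frac{U-\kappa Q_t(x,a)}{k_t(x,a)^p},
\qquad V_t(x)=\max_a Q_t(x,a). \tag{1}
$$

We consider two cases.

- **OIM** has $p=\kappa=1$ and $U=hR_{\max}$, with $R_{\max}>1$. Untried pairs have value $U$. Here (1) is the Bellman equation of a model in which every pair has made one fictitious transition to a "garden of Eden" state of value $U$.
- **A bonus agent** has $\kappa=0$ and $p,U>0$. Untried pairs have a fixed value greater than $h(1+U)$.

The agent picks a stationary policy $\pi_t$ that is greedy for $Q_t$ and plays $a_t=\pi_t(x_t)$. We call this *exact planning*. Ties may be broken in any way. Szita and Lőrincz planned in this manner on their RiverSwim and SixArms benchmarks.

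### 1.3 Two ways to count mistakes

Step $t$ is a *policy mistake* if $V^{\pi_t}(x_t)<V^*(x_t)-\epsilon$. It is a *behavioural mistake* if the discounted reward that the agent actually goes on to collect is below $V^*(x_t)-\epsilon$.

The first notion asks what would happen if learning stopped now. The second lets learning continue. After its last suboptimal action, an agent makes no more behavioural mistakes.

## 2 Related literature

### 2.1 Bounds on behavioural mistakes

The behavioural count is the sample complexity of exploration of Kakade (2003). Strehl and Littman (2008) bound it for MBIE-EB, which uses a bonus with $p=1/2$. Their analysis caps the number of samples per pair. Lattimore and Hutter (2012) prove a lower bound of order $|X||A|h^3\epsilon^{-2}\log(1/\delta)$ for all agents. Their own algorithm delays updates so that it is stationary over long stretches.

### 2.2 Bounds on policy mistakes

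Zhang, Zhou and Ji (2021) bound policy mistakes for an algorithm that updates in stages and eventually stops updating. Ji and Li (2023) point out that the two corresponding notions of regret have no general conversion, and give one for algorithms that seldom switch policy. Kash, Reyzin and Yu (2024) compare the two kinds of value when the policy changes slowly. None of these arguments covers an agent that may switch at every step forever. We show that standard agents of this kind can separate the two notions almost as far as possible.

### 2.3 Other failures of optimism

Kolter and Ng (2009) show that a bonus decaying faster than $k^{-1/2}$ can explore too little in a stochastic problem. For the average-reward criterion, frequent switching can waste reward on travel between cycles; see Ortner (2008). In both cases it is the behaviour that fails. In our examples every action is tried, there is no noise, and the behaviour becomes exactly optimal.

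Plans that are forever postponed are familiar from models of present bias (Akerlof, 1991; Kleinberg & Oren, 2014). Our agents discount geometrically, and their inconsistency comes only from changing visit counts.

## 3 Construction of the examples

This section introduces the components and explains their roles. The Appendix gives the parameters and the proofs.

**Surplus.** Put $W_t(x,a)=Q_t(x,a)-V^*(x)$, $W_t(x)=V_t(x)-V^*(x)$ and $u_x=U-\kappa V^*(x)$. With $k=k_t(x,a)$, equation (1) becomes

$$
W_t(x,a)=\frac{u_x+k^p\bigl(\gamma W_t(f(x,a))-\Delta(x,a)\bigr)}{k^p+\kappa}. \tag{2}
$$

For OIM this also holds at $k=0$. The *surplus of a policy* is its model value minus $V^*$. It solves the same equations with the policy's action in place of the maximum.

**Quotas.** The *quota* of a suboptimal action is the least integer $k$ with $k^p\Delta(x,a)\ge u_x$. The action is *tight* if equality holds. Once a tight action has filled its quota, its remaining optimism cancels its gap exactly.

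**A ring and a loop.** In a *ring MDP*, the optimal actions are exactly the *forward* moves along one cycle through all the states. We add a tight *back* action, which closes a short and poorly paid loop. When its quota is full, the choice between ring and loop depends only on the bonuses of the forward moves. These are of order $t^{-p}$.

**Copies.** Copies share their visits, so a state with several forward copies keeps a larger bonus. We place copies so that the ring and the loop also tie at order $t^{-p}$.

**A detour.** Filling the back action's quota adds visits to the loop and makes it less attractive. A second suboptimal action, the *detour*, adds a chosen number of visits outside the loop and restores the balance.

**The resulting behaviour.** What remains is an oscillation of order $t^{-p-1}$ as the agent goes round the ring. The loop looks worst just after the agent has walked through it, and that is exactly when the back action is available. We arrange for the loop to lose at all those moments and to win at others.

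One use of the back action beyond its quota would destroy the tie. The proofs must therefore control the whole run, including its early part.

## 4 Analysis

We first explain how our results bear on the guarantee for OIM, and then state them.

### 4.1 Relationship to the guarantee for OIM

Theorem 4.1 of Szita and Lőrincz (2008) prescribes a value of $R_{\max}$. It asserts that, with probability $1-\delta$, the inequality $Q^{\pi^{\mathrm{OIM}}}(x_t,a_t)>Q^*(x_t,a_t)-\epsilon$ fails only polynomially often.

That paper defines $Q^\pi$ for stationary policies and describes its result as convergence to a near-optimal policy. It is therefore natural to read $\pi^{\mathrm{OIM}}$ as $\pi_t$. Under that reading, the assertion is false. Its proof charges each bad policy to the exploratory visits that the policy would produce, which presumes that the agent keeps following it.

If $\pi^{\mathrm{OIM}}$ instead means the agent's nonstationary behaviour, our examples do not contradict the assertion. They then show that it cannot be strengthened to the greedy policy, with any finite bound.

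### 4.2 Failure of convergence

**Theorem 1.** *Let $\gamma\in(0,1)$, $R_{\max}\ge3$, and let $m\ge24hR_{\max}/\gamma$ be an integer. There is a deterministic MDP with three states and $m$ actions at each state in which OIM with exact planning behaves as follows. From some time on, every action taken is optimal, and every $m^2$ consecutive steps include one with*

$$
V^*(x_t)-V^{\pi_t}(x_t)=Q^*(x_t,a_t)-Q^{\pi_t}(x_t,a_t)>\frac{\gamma}{6(1-\gamma)}.
$$

For fixed $\gamma,\epsilon,\delta$ and three states, the prescribed $R_{\max}$ grows like $\log|A|$. Both hypotheses therefore hold for large $|A|$. So for every $\gamma$, every $\delta$ and every $\epsilon\le\gamma h/6$, the prescribed tuning can produce infinitely many policy mistakes with certainty.

The next theorem makes the failure permanent and almost total. Here the action sets depend on the state.

**Theorem 2.** *Consider OIM, or a bonus agent with any fixed $p>0$, with exact planning. Let $M=\lceil3^{1/p}\rceil$ and $\eta>0$. For every sufficiently large $U$ there are a discount factor and a deterministic MDP, with at most $M$ actions per state, such that for all large $t$ the action $a_t$ is optimal and*

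$$
V^{\pi_t}(x)\le\eta h,\qquad V^*(x)\ge(1-\eta)h\qquad\text{for every state }x.
$$

*The number of states depends only on $\eta$ and $p$. As $U\to\infty$, the discount factor tends to a limit in $(0,1)$.*

For OIM, three actions per state suffice. Over $T$ steps, the total loss of the agent's behaviour stays bounded. The total loss of its policies is at least $(1-2\eta)hT-O(1)$, and no agent can lose more than $hT$.

Both theorems allow arbitrary tie-breaking. They therefore also cover finite runs of value iteration that are long enough, at each step, to select only exactly greedy actions.

### 4.3 What can be saved

Tuned rewards are necessary, but excluding a null set of rewards does not yield a uniform bound.

**Proposition 3.** *Consider OIM with exact planning.*

*(a) Fix deterministic transitions, $\gamma$ and $R_{\max}>1$. For Lebesgue-almost every reward function, $V^{\pi_t}(x_t)=V^*(x_t)$ for all large $t$.*

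*(b) For every $T$, all sufficiently small perturbations of the rewards in Theorem 1 leave more than $T$ policy mistakes at accuracy $\gamma h/6$.*

OIM also has an asynchronous form. In its cheapest version, each step backs up the actions of $x_t$ once and leaves all other values alone.

**Proposition 4.** *Run this version with $R_{\max}>1$ and a fixed tie-breaking order in a deterministic MDP. For $0<\epsilon\le h$, the number of policy mistakes is at most*

$$
\frac{2|X|^2|A|\,Uh^2}{\epsilon}\Bigl(2+\ln\frac{2Uh^2}{\epsilon}\Bigr).
$$

## 5 Summary of the results

With exact planning, OIM has no finite worst-case bound on policy mistakes, even in deterministic MDPs with three states. Raising the optimism does not remove the counterexamples. Neither does changing to an additive power-law bonus, if its scale is large.

In the same MDPs, OIM with one local backup per step has a polynomial bound. More planning can thus turn finitely many policy mistakes into infinitely many.

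These results concern the policy by which the agent acts. In our examples, a separate planner applied to the empirical model without optimism would eventually return an optimal policy.

## Appendix A. Common lemmas

**Lemma A.1.**

*(a) The surplus of each policy is nonincreasing in every count. The largest surplus is $W_t$, and $\pi_t$ attains it. A greedy action is a least used one among its copies.*

*(b) If $k\ge1$ and all actions of some optimal policy have count at most $k$, then for every $x$,*

$$W_t(x)\ge\frac{\min_y u_y}{(1-\gamma)k^p+\kappa}.$$

*In particular, $W_t>0$.*

*Proof.* Each backup is a monotone contraction in the successor's value, and no model value exceeds the value of an untried pair. On that range the backup strictly decreases with the count. For OIM this is because $r+\gamma V<U$. For a bonus agent it follows from the choice of the untried value. This gives (a).

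For (b), raise the policy's counts to $k$. The displayed constant is then a subsolution of its equations (2). ∎

Thus, if $M$ copies have been used $T$ times in total, the best of them has count $\lfloor T/M\rfloor$. Also, by (2), an action that has filled its quota satisfies

$$
W_t(x,a)\le\gamma W_t(f(x,a)). \tag{3}
$$

**Lemma A.2.** *Suppose that no suboptimal action in a ring MDP is used beyond its quota. Then every quota is filled, and each suboptimal action that is not tight eventually ceases to be greedy.*

*Proof.* Eventually the agent only moves forward, so all forward counts tend to infinity. The surpluses decrease to a limit $W_\infty$. At each state a forward action is greedy infinitely often, so $W_\infty(x)=\gamma W_\infty(x+1)$. Hence $W_\infty=0$.

An untried action has a positive constant surplus, so every action is tried. A suboptimal action with final count $k$ has limiting surplus $(u_x-k^p\Delta)/(k^p+\kappa)$. This cannot be positive, so its quota is filled. If the action is not tight, the limit is negative, whereas $W_t(x)>0$. ∎

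We specify rewards through a function $v$ and gaps $\Delta\ge0$, setting

$$r(x,a)=v(x)-\gamma v(f(x,a))-\Delta(x,a).$$

If every state has an action of gap zero, then $V^*=v$.

## Appendix B. Proof of Theorem 1

### The MDP

Put

$$
u=U-\tfrac34h,\quad n=\lceil2u\rceil,\quad \nu=1+\tfrac1n,\quad c=1-\gamma\nu,\quad d=\nu-\gamma^2,\quad \rho=\frac{\gamma c}{(1+\gamma)d}.
$$

Since $u\ge9h/4$, we have $5\le n\le3u$ and $1/n\le\frac29(1-\gamma)$. Consequently

$$
\tfrac79(1-\gamma)\le c<1-\gamma,\qquad 1-\gamma^2<d\le\tfrac{20}9(1-\gamma),\qquad cn\ge\tfrac72,\qquad \tfrac\gamma6\le\rho\le\tfrac14.
$$

The hypothesis on $m$ gives $m\rho/(4u)\ge1$. We can therefore choose $\sigma\in[0,\frac14]$ so that $m'=m\rho(1+\sigma/u)$ is an integer. Then $1\le m'\le m/3$. Let $B=m-m'$.

The states are $0,1,2$, and the agent starts at $0$. Set $v(1)=v(2)=3h/4$ and $v(0)=3h/4-\sigma$. Thus $u_1=u_2=u$ and $u_0=u+\sigma$.

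| Action | Move | Copies | Gap |
|---|---|---|---|
| forward | $0\to1$ | $m$ | $0$ |
| forward | $1\to2$ | $m'$ | $0$ |
| back | $1\to0$ | $B$ | $u/n$ |
| forward | $2\to0$ | $m'$ | $0$ |
| detour | $2\to1$ | $1$ | $u/(q-\frac12)$ |
| idle | $2\to2$ | $B-1$ | $3/4$ |

The integer $q\ge n+1$ is chosen below. Idle actions pay $0$. For the other actions, $v(x)-\gamma v(f(x,a))\in[\frac12,1]$ and the gap is at most $\frac12$, so all rewards lie in $[0,1]$. Each back action is tight, with quota $n$. The detour has quota $q$ and is not tight.

### Comparing the ring with the loop

Let $j,k,l$ be the least forward counts at states $0,1,2$. At state $1$, let $C$ be the surplus of the best policy that always moves forward. Let $S$ be the surplus of the best loop $1\to0\to1$ when the back count is $n$.

**Lemma B.1.** *There are constants $\chi>0$ and $c_1\ge0$, independent of $q$, such that $C-S$ has the sign of $\Lambda+\zeta$, where*

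$$
\Lambda=\chi\Bigl(mj-m'\,\frac{k+\gamma l}{1+\gamma}\Bigr)+c_1,\qquad
\zeta=\frac{\gamma s\,(cs-1/n)}{\gamma k+l+1},\qquad s=\frac{k-l-1}{1+\gamma}.
$$

*Proof.* Solving (2) on the loop gives $S=\gamma u_0/(dj+\nu)$, with surplus $\nu S/\gamma$ at state $0$.

Composing the three forward backups gives an affine contraction with fixed point $C$. It sends $S$ to

$$\frac1{k+1}\Bigl(u+\gamma k\,\frac{u+l\nu S}{l+1}\Bigr).$$

Comparing this with $S$ shows that $C-S$ has the sign of

$$
\frac uS-\frac{ckl+k+l+1}{\gamma k+l+1}. \tag{4}
$$

Write $k=s+y$ and $l=y-1-\gamma s$. The last fraction then has denominator $(1+\gamma)y$ and numerator

$$cy^2+\bigl(2-c+c(1-\gamma)s\bigr)y-\gamma s(cs-1/n).$$

It therefore equals

$$
\frac{c(k+\gamma l)}{(1+\gamma)^2}+c_0-\zeta,\qquad c_0=\frac2{1+\gamma}-\frac c{(1+\gamma)^2}.
$$

By the choice of $m'$,

$$\chi:=\frac{ud}{\gamma u_0m}=\frac{c}{(1+\gamma)m'}.$$

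So (4) equals $\Lambda+\zeta$, with $c_1=u\nu/(\gamma u_0)-c_0$. Finally, $u\nu\ge u+\frac13\ge u_0$, whence $c_1\ge1/\gamma-2/(1+\gamma)\ge0$. ∎

Suppose the agent is at state $1$, has made $i$ forward moves from state $2$, and has filled the back and detour quotas. Counting entries and exits gives

$$
j=\Bigl\lfloor\frac{i+1+Bn}m\Bigr\rfloor,\qquad
k=\Bigl\lfloor\frac{i+q}{m'}\Bigr\rfloor,\qquad
l=\Bigl\lfloor\frac i{m'}\Bigr\rfloor. \tag{5}
$$

Let $\Lambda_q(i)$ be the value of $\Lambda$ at these counts. It has period $mm'$ in $i$ and tends to $-\infty$ as $q\to\infty$. For $q=Bn-m$ it is nonnegative, since then $mj\ge i+q\ge m'k\ge m'l$.

Choose $q$ to be the **largest integer such that $\Lambda_q(i)\ge0$ for all $i$**. Since $m\le\frac32B$ and $n\ge5$,

$$
q\ge Bn-m\ge\tfrac7{10}Bn\ge\max\{7m',\,n+1\}.
$$

In (5) we now have $k-l\ge7$, so $s\ge3$ and $\zeta>0$. Hence

$$
C>S\quad\text{at the counts (5), for every }i\ge0. \tag{6}
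$$

**Lemma B.2.** *No action is used beyond its quota.*

*Proof.* Consider the first step $t$ at which this happens. The action is not idle, since (3) would give $W_t(2)\le\gamma W_t(2)$.

Suppose it is a back action. It is a least used copy, so all $B$ back actions have count $n$. Thus $j$ and $l$ are as in (5), and $k$ is at most its value there. State $0$ has only forward actions, so $W_t(1)=S$. But (6) and monotonicity give $W_t(1)\ge C>S$, a contradiction.

Suppose it is the detour. By (3), $W_t(2)\le\gamma W_t(1)$. Let $t'<t$ be the last step at which the agent was at state $1$. It moved forward at $t'$ and has taken only idle actions since.

With the counts at states $0$ and $2$ fixed, the Bellman equations at those states give

$$W(2)=\max\{F(W(1)),\,J\}.$$

Here $F$ is the best of the forward and detour backups, and $J$ is the best surplus of idling forever. The function $F$ is nondecreasing and $\gamma$-Lipschitz, and it is the same at $t'$ and $t$.

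Consider the model at each of these two times with the idle actions removed, and write $\widetilde W$ for its surplus. The policy $\pi_t$ does not idle, so $\widetilde W_t=W_t$. Monotonicity gives $\widetilde W_{t'}(1)\ge W_t(1)$, and the Lipschitz bound then gives

$$
\widetilde W_{t'}(2)\le\gamma\widetilde W_{t'}(1). \tag{7}
$$

To use (7), we need forward to be greedy at state $1$ in this reduced model. This is automatic if there are no idle actions at state $2$, but not otherwise. **We therefore amend the table: the $B-1$ idle actions are replaced by further detours, as follows.**

Write $q=q_1+\dots+q_B$, where each $q_b$ is $\bar q=\lfloor q/B\rfloor$ or $\bar q+1$. Give the $b$-th detour $2\to1$ the gap $u/(q_b-\frac14)$. It has quota $q_b$ and is not tight. Since $q\ge Bn-m$, we have $\bar q\ge n-2$. We need one more unit. For $q=B(n-1)$ the counts (5) satisfy

$$mj-m'\frac{k+\gamma l}{1+\gamma}\ge Bn-m-\frac{B(n-1)}{1+\gamma}=\frac{\gamma B(n-1)}{1+\gamma}-m'\ge0,$$

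because $m'\le\frac{10}9\gamma m/(1+\gamma)^2$ and $B(n-1)\ge\frac83m$. So maximality of $q$ gives $\bar q\ge n-1\ge4$. Each detour gap is thus at most $(n/2)/(n-\frac54)\le\frac23$, and its reward lies in $[0,1]$. Formulas (5) and (6), and the argument for back actions, use only the total quota $q$ and are unchanged.

In this final MDP, suppose a detour is the first action to exceed its quota, at step $t$. Now $t'=t-1$ and $\widetilde W=W$. Let $k$ be the count of the forward action taken at $t-1$. By (2) and (7),

$$
W_{t-1}(1)\le\frac{u}{(1-\gamma^2)k+1}. \tag{8}
$$

We next show that all detours have been used often. A detour with count $z$ and gap $\Delta$ has surplus $u-\frac z{z+1}(D+\Delta)$, where $D=u-\gamma W_t(1)>0$. The chosen detour has count at least $\bar q$, and the ratio of any two detour gaps is at most $1+1/(\bar q-\frac14)$. So every detour count $z$ is positive and satisfies

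$$1+\frac1z\le\Bigl(1+\frac1{\bar q}\Bigr)\Bigl(1+\frac1{\bar q-\frac14}\Bigr)\le1+\frac{7}{3\bar q}.$$

Their total $q'$ is therefore at least $\frac37B(n-1)\ge\frac{12}{35}Bn$. Since $B\ge16$ and $n\ge5$, this gives $3q'\ge Bn+1$ and $q'\ge m'$.

At time $t-1$ we have $k=\lfloor(i+q')/m'\rfloor\ge1$ and $l\le k$. Also $j\le\lfloor(i+1+Bn)/m\rfloor\le k$, because $m\ge3m'$. Lemma A.1(b) now gives $W_{t-1}(1)\ge u/((1-\gamma)k+1)$, contradicting (8). ∎

*Proof of Theorem 1.* Use the final MDP: state $0$ has $m$ forward actions, state $1$ has $m'$ forward and $B$ back actions, and state $2$ has $m'$ forward actions and $B$ detours. By Lemmas B.2 and A.2, eventually all quotas are full, the agent only moves forward, and no detour is greedy.

By maximality of $q$, we have $\Lambda_{q+1}(i)<0$ on some residue class modulo $mm'$. Just after the agent leaves state $1$ in such a lap, the counts are those of (5) with $q+1$ in place of $q$. Since $\zeta\to0$ as $i\to\infty$, Lemma B.1 gives $C<S$ there for large $i$.

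One step later the agent is at state $0$. The surplus $S$ is unchanged and $C$ has not increased. So $\pi_t$ cannot move forward everywhere, and it must go back at state $1$. Its loss from state $0$ is

$$
\frac{\gamma\,u/n}{1-\gamma^2}\ge\frac{\gamma}{3(1-\gamma^2)}>\frac{\gamma h}6 .
$$

This recurs every $3mm'\le m^2$ steps. The two losses in the theorem are equal because $a_t=\pi_t(x_t)$ is optimal. ∎

## Appendix C. Proof of Theorem 2

### The MDP

We first fix a large even integer $\ell$, and then take $U$ large. Put

$$
\omega=M^p-1\ge2,\qquad g=\lceil\ell^{1/p}\rceil,\qquad
H=\Bigl\lfloor\frac{g(\ell+1)\omega}{\omega-1}\Bigr\rfloor+1.
$$

The states form the ring $\mathbb Z_{2H}$. The following description is repeated with a shift of $H$.

- State $0$ is a *junction*, and states $-\ell,\dots,-1$ form its *corridor*.
- Forward moves pay $0$ in a corridor and $1$ elsewhere. Let $v$ be the value of always moving forward.
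- The $g$ states $-1,3,4,\dots,g+1$ are *wide* and have $M_s=M$ forward copies. The others have $M_s=1$.
- A back action $0\to-\ell$ has gap $u_0/n^p$, so it is tight with quota $n$.
- A detour $2\to1$ has gap $u_2/(q-\frac12)^p$, so it has quota $q$ and is not tight.

The agent starts at $-\ell/2$. It remains to choose $\gamma,n,q$. Define

$$
\Phi(\gamma)=h+\frac{\omega\sum_{s\in[0,H)\text{ wide}}\gamma^s}{1-\gamma^H},\qquad
\Phi'(\gamma)=h+\frac{\omega\gamma^\ell-1}{1-\gamma^{\ell+1}}.
$$

Throughout this appendix, a prime marks a quantity belonging to the loop.

**Lemma C.1.** *For large $\ell$, the function $\Phi-\Phi'$ changes sign at a point $\gamma_0\in(0,1)$, with $H(1-\gamma_0)\to0$ as $\ell\to\infty$.*

*Proof.* As $\gamma\to1$,

$$(1-\gamma)(\Phi-\Phi')\to\frac{\omega g}H-\frac{\omega-1}{\ell+1}<0.$$

Now fix $x>0$, set $\gamma=1-x/H$ and let $\ell\to\infty$. Then $\Phi-h\sim\omega g/(1-e^{-x})$ and $\Phi'-h\sim\omega g/x$, so the difference is eventually positive. It is a nonzero rational function of $\gamma$. Take its last sign change in $(0,1)$, and note that $x$ was arbitrary. ∎

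At $\gamma=\gamma_0$, as $\ell\to\infty$,

$$
0\le h-v(x)\le\frac{\ell}{1-\gamma^H}=o(h),\qquad
2H+\frac1{1-\gamma^{\ell+1}}=o(h). \tag{9}
$$

Let $D=(1-\gamma_0^{\ell+1})v(0)-\frac12$, with $v$ evaluated at $\gamma_0$. Then $D\sim\ell$. Set $n=\lceil(U/D)^{1/p}\rceil$. If $U\to\infty$ and $\gamma\to\gamma_0$, the back reward $(1-\gamma^{\ell+1})v(0)-u_0/n^p$ tends to $\frac12$.

### Comparing the ring with the loop

Consider junction $0$; the other is symmetric. Let $k_s\ge1$ be the least forward count at $s$, and put $b_s=k_s^{-p}$. Let $C$ be the surplus of always moving forward. Let $S$ be the surplus of the loop through the corridor, with back count $n$.

By (2), the parts of $C/U$ and $S/U$ that are linear in $b$ are $\sum a_sb_s$ and $\sum a'_sb_s$. With $\beta=n^p/(n^p+\kappa)$, the coefficients are

$$
a_s=\frac{\gamma^su_s}{U(1-\gamma^{2H})}\quad(0\le s<2H),\qquad
a'_s=\frac{\beta\gamma^{s+\ell+1}u_s}{U(1-\beta\gamma^{\ell+1})}\quad(-\ell\le s<0).
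$$

As $U\to\infty$, the sums $\sum a_sM_s^p$ and $\sum a'_sM_s^p$ converge to $\Phi$ and $\Phi'$, uniformly near $\gamma_0$. By Lemma C.1 and continuity, we can choose $\gamma=\gamma(U)\to\gamma_0$ so that the two sums have a common value $\Sigma$. For a bonus agent, $\gamma=\gamma_0$ works.

Define probability vectors $\mu_s=a_sM_s^p/\Sigma$ and $\mu'_s=a'_sM_s^p/\Sigma$. They converge as $U\to\infty$. As $\ell\to\infty$, their limits approach the uniform distributions on the ring and on the corridor in total variation. Indeed, $\gamma_0^{2H}\to1$, and wide states form a vanishing fraction of each set.

Put $\tau_s=M_sk_s$, and define

$$
I=(U\Sigma/C)^{1/p},\qquad I'=(U\Sigma/S)^{1/p},\qquad
\mathcal M_\mu(\tau)=\Bigl(\sum_s\mu_s\tau_s^{-p}\Bigr)^{-1/p}.
$$

Then $C>S$ exactly when $I<I'$.

The power mean $\mathcal M_\mu(\tau)$ is at most the arithmetic mean $\langle\mu,\tau\rangle$, strictly so unless $\tau$ is constant. By Taylor expansion, their difference tends to zero if $\min\tau\to\infty$ while $\max\tau-\min\tau$ stays bounded.

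**Lemma C.2.** *Fix $\ell$. Uniformly in large $U$, the difference $I-\mathcal M_\mu(\tau)$ is bounded, and there is a bounded number $e=e(U)$ such that*

$$I-\mathcal M_\mu(\tau)-e\to0\quad\text{as }\min\tau\to\infty\text{ and }\frac{\max\tau}{\min\tau}\to1.$$

*The same holds for $I'$, $\mu'$ and a number $e'$, using only the corridor coordinates.*

*Proof.* If $\kappa=0$, the surpluses are linear in $b$, so we may take $e=e'=0$.

For OIM, $C/U$ is smooth in $b\in[0,1]^{2H}$ and in the parameters $\gamma$ and $u_s/U$. It lies between two positive multiples of $|b|$. Write $C/U=L(b)-K(b)+O(|b|^3)$, with $L$ linear and $K$ quadratic. Then

$$
I=\frac{\Sigma}{L(b)}+\frac{\Sigma K(b)}{L(b)^2}+O(|b|).
$$

The first term is $\mathcal M_\mu(\tau)$. The second is bounded, continuous and homogeneous of degree zero. Let $e$ be its value at constant $\tau$. The estimates are uniform because the parameters converge as $U\to\infty$. The proof for $S$ is the same, with $\beta$ as one more parameter. ∎

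### The counts

Lift the agent's position to an integer $P$, initially $-\ell/2$. For $P\ge0$, let $\lambda_s(P)$ be the number of integers in $[-\ell/2,P)$ congruent to $s$ modulo $2H$. The number of forward moves from $s$ is $\lambda_s(P)$ plus the number of backward moves across the edge $s\to s+1$.

Let $o_s=n$ in both corridors, $o_1=o_{H+1}=q$, and $o_s=0$ elsewhere. Define the *completed counts* by

$$
k_s=\max\bigl\{1,\ \lfloor(\lambda_s(P)+o_s)/M_s\rfloor\bigr\}.
$$

Until some quota is exceeded, these dominate the actual counts. For large $U$ they equal the actual counts in a corridor whose back quota is full.

Increasing $q$ by one raises $\langle\mu,o\rangle$ by $\mu_1+\mu_{H+1}$, which is close to $1/H$. We can therefore choose an integer $q$ with

$$
\bigl|\langle\mu,o\rangle-n+e-e'-\tfrac14\bigr|\le\tfrac1{100}. \tag{10}
$$

As $U\to\infty$, the ratio $q/n$ tends to a number $\xi$, and $\xi\sim H$ as $\ell\to\infty$. In particular, $q>n$.

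The detour gap tends to $D\xi^{-p}$, which is small because $H^p\ge\ell^{1+p}$. The detour reward is $(1-\gamma^2)v(2)-\gamma$ minus this gap. By (9) it is at most $1$ and close to $1$. So all rewards lie in $[0,1]$.

For a junction $z$, shift the weights to $z$, use the completed counts, and put

$$G_z(P)=\langle\mu',\tau\rangle+e'-\langle\mu,\tau\rangle-e.$$

**Lemma C.3.** *Let $\ell$ and then $U$ be large. Suppose that all $\lambda_s(P)\ge M$ and that the agent is $y$ places past $z$. Then $G_z(P)\ge\frac18$ if $y=0$, and $G_z(P)\le-\frac18$ if $H-\ell\le y\le2H-\ell$.*

*Proof.* Let $0\le y\le2H-\ell$. The plain average of $\lambda$ over the ring is $(P+\ell/2)/(2H)$. Its average over the corridor of $z$ is $(P-y)/(2H)+\frac12$. This holds for both junctions because the agent starts halfway along a corridor.

The vector $\lambda$ takes at most two consecutive values, and the weights are nearly uniform. Rounding affects only wide states, each by less than $M$, and their total weight is small. By (10), $G_z(P)$ is therefore within $\frac1{16}$ of

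$$\frac14-\frac{y+\ell/2}{2H}.$$

Both claims follow once $\ell/(4H)\le\frac1{16}$. ∎

**Lemma C.4.** *For large $U$, no action is used beyond its quota.*

*Proof.* We first claim that $I<I'$ at the completed counts whenever the agent is at the junction in question.

Suppose this fails along a sequence $U\to\infty$. Pass to a subsequence with a fixed junction and $P/(2Hn)\to c\in[0,\infty]$. In the corridor, $\tau_s=P/(2H)+n+O(1)$. Lemma C.2 therefore gives $I'=\langle\mu',\tau\rangle+e'+o(1)$.

- If $c=\infty$, all ratios between coordinates of $\tau$ tend to $1$. Then $I\le\langle\mu,\tau\rangle+e+o(1)$, and Lemma C.3 gives $I'-I\ge\frac18-o(1)$.
- If $c<\infty$, then $\tau/n$ tends to a nonconstant vector with entries $c$, $c+1$ and $c+\xi$. By (10), its mean under the limiting weights is $c+1$. Its power mean is strictly smaller, and is zero if $c=0$. Hence $\lim I/n<c+1=\lim I'/n$.

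Both cases are contradictions, which proves the claim.

Now consider the first step at which a quota is exceeded. If the action is a back action at $z$, then $W_t(z)=S$, since a corridor has only forward actions. But the claim and monotonicity give $W_t(z)\ge C>S$.

Suppose instead that it is a detour, say at state $2$. The single action at state $1$ has count $k=\lambda_1(P)+q$, and no forward count is larger. Equations (2) and (3), together with Lemma A.1(b), give

$$
\frac{U-h}{(1-\gamma)k^p+1}\le W_t(1)\le\frac{U}{(1-\gamma^2)k^p}.
$$

This is impossible for large $U$, because $k\ge q\to\infty$ and $\gamma\to\gamma_0$. ∎

*Proof of Theorem 2.* Fix $\ell$ and then $U$, both large. By Lemmas C.4 and A.2, eventually the agent only moves forward, the counts are the completed counts, and neither detour is greedy.

As $P\to\infty$, the spread of $\tau$ stays bounded. Hence $I'-I=G_z(P)+o(1)$ at both junctions. Every state lies between $H-\ell$ and $2H-\ell$ places past one of the junctions. By Lemma C.3, at every late step we therefore have $S>C$ at one of them.

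So $\pi_t$ uses a back action. From any state, it enters a corridor loop within $2H$ steps and stays there. That loop pays at most $1$ in every $\ell+1$ steps, so

$$V^{\pi_t}(x)\le2H+\frac1{1-\gamma^{\ell+1}}.$$

Both bounds in the theorem now follow from (9) and $\gamma\to\gamma_0$. ∎

## Appendix D. Proofs of the propositions

*Proof of Proposition 3.* (a) The surpluses decrease to a limit $W_\infty\ge0$. Call a state *recurrent* if it is visited infinitely often. An action used infinitely often leads to a recurrent state and satisfies

$$W_\infty(x)=\gamma W_\infty(f(x,a))-\Delta(x,a).$$

Taking the maximum over recurrent states shows that $W_\infty=0$ on them. Hence all actions used infinitely often are optimal. Conversely, every optimal action at a recurrent state is used infinitely often, since otherwise its limiting surplus would be positive.

Suppose $\pi_t$ is suboptimal from $x_t$ infinitely often. Then one policy $\pi$ occurs infinitely often and is suboptimal from a recurrent state. The first suboptimal action on its path is at a recurrent state $z$ and has a finite final count. The limiting model value of $\pi$ at $z$ equals $V^{\pi^*}(z)$, where $\pi^*$ is an optimal policy.

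Fix $\pi,\pi^*,z$ and the final counts in $\mathbb N\cup\{\infty\}$. The model value is affine in the rewards, with a positive constant term from the garden of Eden. The value $V^{\pi^*}(z)$ is linear in the rewards. So they agree only on a null set, and there are countably many choices to consider.

(b) The possible runs in Theorem 1, including the choices of $\pi_t$, form a finitely branching tree. Every infinite run has infinitely many mistakes. By König's lemma, there is a time by which every run has more than $T$.

Only finitely many count vectors occur up to that time, and for each of them $Q_t$ is continuous in the rewards. After a small enough perturbation, every greedy action is therefore also greedy in the original MDP. The perturbed run is one of the original runs up to that time, and the strict bounds on its losses persist. ∎

*Proof of Proposition 4.* We charge errors to decreases in value, as in analyses of real-time dynamic programming (Strehl, Li & Littman, 2006; Efroni et al., 2019).

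Monotonicity of the backups gives $Q^*\le Q_{t+1}\le Q_t\le U$ by induction. Let $d_t=\max_a\bigl(Q_t(x_t,a)-Q_{t+1}(x_t,a)\bigr)$, so that $\sum_td_t\le|X||A|U$. Put

$$w_t=V_t(x_t)-V^*(x_t)\in[0,U],\qquad e_t=2d_t+\frac{U}{k_{t+1}(x_t,a_t)+1}.$$

The backup at $x_t$, together with $V_t(x_{t+1})\le V_{t+1}(x_{t+1})+d_t$, yields

$$w_t+\Delta(x_t,a_t)\le e_t+\gamma w_{t+1}.$$

Hence $\Delta(x_t,a_t)\le\sum_{s\ge0}\gamma^se_{t+s}$.

Discard the terms $U/(k+1)$ that are at most $\epsilon/(2h^2)$. They contribute at most $\epsilon/(2h)$ to this bound. What remains of the $e_t$ sums to at most

$$E=|X||A|U\bigl(2+\ln(2Uh^2/\epsilon)\bigr).$$

So at most $2h^2E/\epsilon$ actions taken have a gap greater than $\epsilon/h$.

If step $t$ is a policy mistake, the path of $\pi_t$ contains such an action before any state repeats. The policy at a state changes only after a visit to that state. The agent therefore follows this path and takes the action within $|X|$ steps. Each such action accounts for at most $|X|$ policy mistakes. ∎
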